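# Inequalities on Submodular Functions via Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Filmus's term rewriting method for submodular inequalities rests on a normal form theorem. On a finite ground set, given a permutation group and a set of uncrossing rules preserved by it, every non-negative invariant combination of values of a submodular function is bounded below by one in which no set can be uncrossed with any of its images. The original proof is non-constructive: it maximizes a quadratic potential over a compact set. We prove the theorem by a single short induction, which uses no potential function, compactness or limits, and which computes the normal form. We also give short direct proofs of the four inequalities that Filmus derives from the theorem, and recover the resulting approximation guarantees.

*Keywords:* submodularity, uncrossing, Gaussian elimination, local search

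## 1. Introduction

A real function $f$ on the subsets of a finite set $\mathcal U$ is *submodular* if
$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\tag{1}$$
for all $A,B\subseteq\mathcal U$. Filmus [1] treats (1) as a rule for rewriting linear combinations of values of $f$. His main result [1, Proposition 1] states that a non-negative combination invariant under a permutation group can be brought to a normal form, provided that the group preserves the permitted instances of (1). (This proviso is implicit in [1]; see §2.2.)

The obstacle is that rewriting can go on forever. Let $|\mathcal U|=3$, and let $F(k)$ be the average of $f$ over the sets of size $k$. Averaging instances of (1) gives
$$2F(2)\ge F(1)+F(3),\qquad 2F(1)\ge F(0)+F(2),$$
and each rule brings back the term removed by the other. Filmus overcomes this by forming the set of all combinations obtainable from the given one, observing that it is compact, and maximizing a quadratic potential over it. A separate lemma shows that uncrossing increases the potential.

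Our approach is to cancel a term as soon as it comes back. In the example,
$$2F(1)\ge F(0)+\tfrac12F(1)+\tfrac12F(3),$$
and so $F(1)\ge\frac23F(0)+\frac13F(3)$. The same step works in general if we eliminate larger sets first. When $A$ is rewritten, half of its weight goes to $A\cap B$, which is smaller and so needs no attention yet. At most the other half can return to $A$, and so cancellation is always possible.

The cancellation step is Gaussian elimination, in the form known as state reduction for Markov chains [2, 3, 4]. A related cancellation appears in work on valued constraint satisfaction [5, 6]. Our contribution is to apply it to Filmus's theorem, with an elimination order that reduces the proof to a few lines.

**Organization.** The main proof is in §2.2. It is followed by the four inequalities of [1] (§2.3) and a comparison with earlier arguments (§2.4). The approximation guarantees are derived in §3.

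**Notation.** We write $[n]=\{1,\dots,n\}$, and $\binom Sk$ for the family of $k$-element subsets of $S$. The sets $A\cup\{x\}$ and $A\setminus\{x\}$ are abbreviated $A+x$ and $A-x$. All expectations are over uniform distributions.

## 2. Method

### 2.1. Setup

Following [1], we fix:

- A finite set $\mathcal U$ and a group $\mathcal G$ of permutations of $\mathcal U$. The image of a set $A$ under $\pi\in\mathcal G$ is written $A^\pi$.
- A symmetric relation $\circledast$ on $2^{\mathcal U}$ under which related sets are incomparable by inclusion.
- A family $\mathcal I\subseteq 2^{\mathcal U}$ that contains $A\cup B$ and $A\cap B$ whenever $A,B\in\mathcal I$ and $A\circledast B$.

Both $\mathcal I$ and $\circledast$ are $\mathcal G$-invariant: for every $\pi\in\mathcal G$, if $A\in\mathcal I$ then $A^\pi\in\mathcal I$, and if $A\circledast B$ then $A^\pi\circledast B^\pi$.

A set $A$ is *unstable* if $A\circledast A^\pi$ for some $\pi\in\mathcal G$, and *stable* otherwise. A function $f$ is *$\circledast$-modular* if (1) is an equality whenever $A\circledast B$.

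Let $\mathcal C$ be the cone of non-negative vectors $X=(X_A)_{A\in\mathcal I}$ that are constant on the orbits of $\mathcal G$. The *magnitude* of $X$ is $\sum_A X_A$, and its value at $f$ is $X|_f=\sum_A X_Af(A)$. For $A\in\mathcal I$, let $\langle A\rangle\in\mathcal C$ be the uniform probability vector on the orbit of $A$, so that $\langle A\rangle|_f=\mathbb E_{\rho\in\mathcal G}f(A^\rho)$.

### 2.2. Method

**Proposition 1** (Filmus [1]). *In the setting of §2.1, for each $X\in\mathcal C$ there is a vector $Y\in\mathcal C$ with the same magnitude such that:*

*(a) $Y$ is supported on stable sets;*

*(b) $X|_f\ge Y|_f$ for every submodular $f$;*

*(c) $X|_f=Y|_f$ for every $\circledast$-modular $f$.*

*Proof.* Write $X\succeq Y$ if $X|_f\ge Y|_f$ for every $f$ that satisfies (1) on all pairs $A\circledast B$. This relation implies (b). It also implies (c), by considering $\pm f$, and equality of magnitudes, by considering the constants $\pm1$.

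Choose unstable sets $A_1,\dots,A_m\in\mathcal I$, one from each orbit containing such a set, ordered so that $|A_1|\ge\dots\ge|A_m|$. Let $\mathcal C_j$ consist of the vectors in $\mathcal C$ that vanish at $A_1,\dots,A_j$. We show by induction on $j$ that for every $X\in\mathcal C$ there is $Y\in\mathcal C_j$ with $X\succeq Y$. The case $j=m$ proves the proposition, and for $j=0$ we take $Y=X$.

Let $j\ge1$ and $A=A_j$. Applying the induction hypothesis and splitting off the orbit of $A$, we get for every $X\in\mathcal C$ a relation
$$X\succeq c\langle A\rangle+W,\qquad c\ge0,\quad W\in\mathcal C_j.\tag{2}$$
It therefore suffices to treat $X=\langle A\rangle$, since the result can then be substituted in (2).

Pick $B$ in the orbit of $A$ with $A\circledast B$. Averaging (1) over the pairs $A^\rho\circledast B^\rho$, $\rho\in\mathcal G$, and using $\langle B\rangle=\langle A\rangle$, we obtain
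$$2\langle A\rangle\succeq\langle A\cap B\rangle+\langle A\cup B\rangle.\tag{3}$$
Now apply (2) to $X=\langle A\cup B\rangle$. This vector has magnitude $1$, so $c\le1$. Substituting in (3) and cancelling $c\langle A\rangle$ gives
$$\langle A\rangle\succeq\frac{\langle A\cap B\rangle+W}{2-c}.$$
The right-hand side lies in $\mathcal C_j$, because $A\cap B$ is strictly smaller than each of $A_1,\dots,A_j$. $\square$

The induction is a finite procedure for computing $Y$, and it produces a rational $Y$ when $X$ is rational. It also produces a certificate. Fix one instance of (3) for each $A_j$. The induction remains valid if $X\succeq Y$ is taken to mean that $X-Y$ is a non-negative combination of the $m$ corresponding vectors $2\langle A\rangle-\langle A\cap B\rangle-\langle A\cup B\rangle$.

**The invariance assumption.** Invariance is not listed among the hypotheses in [1], but it is used there, and it holds in all the examples there. The definition of $\mathcal C$ presupposes that $\mathcal I$ is invariant, and the original proof uses invariance of $\circledast$ when it averages an uncrossing step over $\mathcal G$.

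If $\circledast$ is not invariant, we can apply Proposition 1 to the relation consisting of all images of its pairs. This still gives (a), (b) and equality of magnitudes for the original relation.

Part (c), however, can fail. Let $\mathcal G$ be the symmetric group on $\mathcal U=[3]$, let $\mathcal I=2^{\mathcal U}$, and let $\circledast$ relate only $\{1\}$ and $\{2\}$. The function $f$ that equals $1$ at the set $\{3\}$ and $0$ elsewhere is $\circledast$-modular, and $X=\langle\{1\}\rangle$ has $X|_f=1/3$. Any $Y\in\mathcal C$ satisfying (a) has $Y_{\{3\}}=Y_{\{1\}}=0$, and so $Y|_f=0$.

### 2.3. Examples

Filmus uses Proposition 1 to prove four inequalities [1, Lemmas 3–6]. Each derivation involves designing a relation $\circledast$, classifying the stable sets and finding enough $\circledast$-modular functions. We give direct proofs that avoid these steps. Throughout, $f$ is submodular on $\mathcal U$.

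The first two inequalities are fixed-cardinality versions of the sampling lemmas of Feige, Mirrokni and Vondrák [7], and we derive the second from the first in the same way as they do.

**Lemma 2.** *If $|\mathcal U|=n\ge1$ and $0\le k\le n$, then*
$$\mathop{\mathbb E}_{A\in\binom{\mathcal U}k}f(A)\ge\frac knf(\mathcal U)+\frac{n-k}nf(\emptyset).$$

*Proof.* Call the left-hand side $F(k)$. For $0<k<n$, average (1) over the pairs $T+x,\,T+y$ with $|T|=k-1$ and distinct $x,y\notin T$. This gives $2F(k)\ge F(k-1)+F(k+1)$. So $F$ is concave, and lies above its chord. $\square$

**Lemma 3.** *Let $P_1,P_2$ partition $\mathcal U$, with $|P_i|=n_i\ge1$. Let $0\le k_i\le n_i$ and $p_i=k_i/n_i$. For independent uniform $T_i\in\binom{P_i}{k_i}$,*
$$\mathbb E f(T_1\cup T_2)\ge p_1p_2f(\mathcal U)+p_1(1-p_2)f(P_1)+(1-p_1)p_2f(P_2)+(1-p_1)(1-p_2)f(\emptyset).$$

*Proof.* For fixed $T_2$, Lemma 2 on $P_1$ gives the lower bound $p_1f(P_1\cup T_2)+(1-p_1)f(T_2)$. Now apply Lemma 2 on $P_2$ to each of the two terms. $\square$

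**Lemma 4.** *Let $P_1,P_2$ be non-empty sets partitioning $\mathcal U$, where $|\mathcal U|=n$. For $1\le k\le n-1$,*
$$n(n-1)\mathop{\mathbb E}_{A\in\binom{\mathcal U}k}f(A)\ge k(k-1)f(\mathcal U)+k(n-k)\bigl(f(P_1)+f(P_2)\bigr)+(n-k)(n-k-1)f(\emptyset).$$

*Proof.* Condition on $|A\cap P_1|$ and apply Lemma 3. Its four coefficients are the conditional probabilities that $A$ contains both, only the first, only the second, or neither of two independent uniform points $x_1\in P_1$ and $x_2\in P_2$. Since $x_1\ne x_2$, the unconditional probabilities are $k(k-1)$, $k(n-k)$, $k(n-k)$ and $(n-k)(n-k-1)$, each divided by $n(n-1)$. $\square$

The last inequality follows by iterating the standard single-swap estimate from the analysis of local search (see, for example, Lee et al. [8]).

**Lemma 5.** *Let $\mathcal U$ be the disjoint union of $\mathcal S=\{S_1,\dots,S_n\}$ and $\mathcal O=\{O_1,\dots,O_n\}$, each of size $n$. For $J\subseteq[n]$, put $H_J=\{O_i:i\in J\}\cup\{S_i:i\notin J\}$. For $1\le k\le n-1$,*
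$$n(n-1)\mathop{\mathbb E}_{J\in\binom{[n]}k}f(H_J)\ge k(n-k)\bigl(f(\mathcal U)+f(\emptyset)\bigr)+k(k-1)f(\mathcal O)+(n-k)(n-k-1)f(\mathcal S).$$

*Proof.* Let $a_k$ be the expectation, and let $b_k$ be the right-hand side divided by $n(n-1)$. Then $a_0=b_0=f(\mathcal S)$.

Fix $J$ of size $k-1$, and put $H=H_J$ and $r=n-k+1\ge2$. For each of the $r$ indices $i\notin J$, applying (1) to $H_{J+i}$ and $H$ gives
$$f(H_{J+i})-f(H)\ge\bigl[f(H+O_i)-f(H)\bigr]+\bigl[f(H-S_i)-f(H)\bigr].$$
Sum over $i\notin J$. By submodularity and telescoping, the first brackets total at least $f(H\cup\mathcal O)-f(H)$, and the second total at least $f(H\cap\mathcal O)-f(H)$. Hence
$$\sum_{i\notin J}f(H_{J+i})\ge(r-2)f(H)+f(H\cup\mathcal O)+f(H\cap\mathcal O).$$
Average over $J$, and bound the last two terms by Lemma 2, applied on $\mathcal S$ and on $\mathcal O$ respectively:
$$r\,a_k\ge(r-2)\,a_{k-1}+\frac rn\bigl(f(\mathcal U)+f(\emptyset)\bigr)+\frac{2(k-1)}nf(\mathcal O).$$
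The numbers $b_k$ satisfy this recurrence with equality. Indeed, the coefficient of $f(\mathcal S)$ in $rb_k-(r-2)b_{k-1}$ vanishes, and the other coefficients match because
$$k(n-k)-(r-2)(k-1)=n-1,\qquad rk-(r-2)(k-2)=2(n-1).$$
Since $r\ge2$, induction on $k$ gives $a_k\ge b_k$. $\square$

### 2.4. Relation to other elimination arguments

Rule (3) defines a Markov chain on orbits: from an unstable $A$, move to $A\cap B$ or to $A\cup B$ with equal probability. When $X$ has magnitude $1$, our vector $Y$ is the distribution at which this chain is absorbed. The step from $\mathcal C_{j-1}$ to $\mathcal C_j$ removes one state, as in the algorithms of Grassmann, Taksar and Heyman [2] and Sheskin [3]; see Sonin [4] for their use in computing hitting distributions. Ordering the states by size keeps every pivot $2-c$ at least $1$, so we never need to analyze the chain.

The closest argument that we know of in discrete optimization is the Expansion Lemma of Kolmogorov, Thapper and Živný [6], which develops a construction of Thapper and Živný [5]. It concerns fractional polymorphisms. Its constructive proof expands terms into a weighted tree until they repeat, and then prunes the repetitions while maintaining invariants. In our setting, the order by size makes the tree unnecessary.

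Finite strategies for uncrossing weighted set systems were given by Hurkens, Lovász, Schrijver and Tardos [9], Karzanov [10] and Hirai [11]. These produce chains or laminar families, and do not require invariance under a permutation group.

## 3. Applications

For completeness, we recover the guarantees of [1, Theorems 7–9] by Filmus's deductions. Examples showing that they are tight appear in [1], and we do not repeat them. In this section $f$ is non-negative and submodular, and $\mathcal O$ maximizes $f$ over a feasible family $\mathcal D$.

### 3.1. Random set algorithm

**Theorem 6.** *Let $|\mathcal U|=n$, $1\le k\le n-1$ and $\mathcal D=\binom{\mathcal U}k$. A uniformly random $A\in\mathcal D$ satisfies $\mathbb Ef(A)\ge\theta f(\mathcal O)$, where:*

*(a) $\theta=\frac{k(n-k)}{n(n-1)}$ in general;*

*(b) $\theta=\frac{2k(n-k)}{n(n-1)}$ if $f$ is invariant under complementation;*

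*(c) $\theta=\frac kn$ if $f$ is monotone.*

*Proof.* For (a) and (b), use Lemma 4 with $P_1=\mathcal O$. For (c), use Lemma 2 and $f(\mathcal U)\ge f(\mathcal O)$. $\square$

### 3.2. Local search

A set $\mathcal S\in\mathcal D$ is *$k$-locally optimal* if $f(\mathcal S)\ge f(T)$ for all $T\in\mathcal D$ with $|T\setminus\mathcal S|\le k$.

**Theorem 7.** *Let $1\le k\le n$, and let $\mathcal S$ be $k$-locally optimal. Then $f(\mathcal S)\ge\theta f(\mathcal O)$ in the following cases.*

*(a) If $\mathcal D=\binom{\mathcal U}n$, then $\theta=\frac k{2n-k}$ in general, and $\theta=\frac n{2n-k}$ for monotone $f$.*

*(b) If $\mathcal D$ consists of the transversals of a partition of $\mathcal U$ into $n\ge2$ parts, then $\theta=\frac{k-1}{2n-k-1}$ in general, and $\theta=\frac{n-1}{2n-k-1}$ for monotone $f$.*

*Proof.* If $|\mathcal O\setminus\mathcal S|\le k$, then $\mathcal S$ is optimal. Otherwise, pass to the function $T\mapsto f((\mathcal S\cap\mathcal O)\cup T)$ on $\mathcal S\triangle\mathcal O$. All four ratios are non-increasing in $n$ for $n>k$, so we may assume that $\mathcal S$ and $\mathcal O$ partition $\mathcal U$ and that $k<n$.

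For (a), apply Lemma 3 with $P_1=\mathcal S$, $P_2=\mathcal O$, $k_1=n-k$ and $k_2=k$. For (b), apply Lemma 5 with $S_i$ and $O_i$ in the same part. In both cases, local optimality bounds the expectation from above by $f(\mathcal S)$. Dropping $f(\emptyset)$ and rearranging, we obtain, respectively,
$$(2n-k)f(\mathcal S)\ge kf(\mathcal O)+(n-k)f(\mathcal U),$$
$$(2n-k-1)f(\mathcal S)\ge(k-1)f(\mathcal O)+(n-k)f(\mathcal U).$$
Finally, $f(\mathcal U)\ge0$ in general, and $f(\mathcal U)\ge f(\mathcal O)$ when $f$ is monotone. $\square$
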